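# An Iterated-Logarithm Approximation for Distribution Trees of Any Depth with Subadditive Order Costs and Nondecreasing Holding Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider lot sizing in a distribution tree with $k$ echelons and deterministic demand over $T$ periods, without capacities or backlogs. Every facility has its own stationary, nondecreasing, subadditive order cost, and a stationary linear holding rate no smaller than its supplier's. We give a deterministic polynomial-time $O(\log^*\min\{k,T\})$-approximation, where $\log^*$ is the iterated logarithm. The algorithm divides the tree into stages of comparable holding rate, solves an independent subproblem for each stage, and recombines the solutions from the root down. We also prove that no constant guarantee is possible relative to the lower bound given by these subproblems, even under fixed order costs.

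## 1 Introduction

In a *distribution tree*, a product enters at a root facility and moves through successive warehouses to the locations where it is demanded. A facility pays for each order it places with its parent and for the stock it carries. The planner must meet all demand on time at minimum total cost. With two echelons this is the *one-warehouse multi-retailer* (OWMR) problem.

Freight tariffs and quantity discounts make the cost of an order depend on its size. Hu, Yu, Toriello and Dessouky (2020) model this with concave batch costs and, more generally, subadditive costs. They solve each echelon separately and then recombine the solutions, losing a factor $O(\log T)$ on two echelons. We ask what decomposition and recombination must lose when the network has arbitrary depth and every facility has a tariff of its own.

Our main assumption is that holding rates do not decrease downstream, that is, echelon holding costs are nonnegative. Under this assumption we show that the loss is unbounded, but grows no faster than an iterated logarithm.

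### 1.1 Literature Review

Serial systems with concave costs and demand only at the last facility can be solved by dynamic programming (Zangwill 1969). Trees are NP-hard already with two echelons and fixed order costs (Arkin et al. 1989). Time-varying order costs make them as hard to approximate as set cover (Chan et al. 2002), so we assume stationary costs. For constant demand rates and fixed order costs, power-of-two policies are near-optimal at any depth (Roundy 1986).

For dynamic demand, Levi et al. (2008) give a 1.8-approximation for the OWMR problem with fixed order costs. Stauffer et al. (2011) and Gayon et al. (2017) obtain 2-approximations by decomposition, including for truckload costs. Hu et al. (2020) obtain ratio $K+3$ for piecewise linear concave batch costs with $K$ slopes, and $O(\log T)$ for subadditive costs. Both ratios require optimal subproblem solutions, which are NP-hard to find for general subadditive costs. Stauffer (2018) treats $k$ echelons and obtains ratio $2k-1$, or $k$ when holding costs are monotone.

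A related literature studies joint replenishment, where stock is kept at only one level. Tree-structured set-up costs admit constant ratios (Becchetti et al. 2009, Cheung et al. 2016), as do concave functions of a bounded number of category totals (Levi et al. 2026). For submodular set-up costs and $N$ items, Bosman and Olver (2020) obtain $O(\log\log\min\{N,T\})$, improving on Nagarajan and Shi (2016).

### 1.2 Our Contribution

Our main result, Theorem 5.6, is an $O(\log^*\min\{k,T\})$-approximation for stationary nondecreasing subadditive order costs and nondecreasing holding rates. It accesses the order costs only through evaluations and needs no exact subproblem solutions. Batch sizes and numbers of slopes may differ between facilities. We have not optimized the constant, which is large.

| Paper | Echelons | Order costs | Ratio |
|---|---|---|---|
| Levi et al. (2008) | 2 | Fixed | $1.8$ |
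| Hu et al. (2020) | 2 | Concave batch, $K$ slopes | $K+3$, given subproblem optima |
| Hu et al. (2020) | 2 | Subadditive | $O(\log T)$, given subproblem optima |
| Stauffer (2018) | $k$, monotone rates | Fixed | $k$ |
| This paper | $k$, nondecreasing rates | Subadditive | $O(\log^*\min\{k,T\})$ |

*Table 1: Guarantees under dynamic demand.*

Corollary 6.1 allows arbitrary holding rates, at the cost of an additional factor that measures their departure from monotonicity. Theorem 7.1 shows that the decomposition bound has an unbounded gap.

The difficulty is to keep losses from accumulating along a path, and we use two devices for this. Among facilities with comparable rates, a *thinning* process synchronizes any number of tariffs at constant loss. When the rate increases, a facility inherits a price function that may fall sharply many times in quick succession, and each fall can force an extra order. We prevent long runs of this kind by forbidding new order dates just before a fall. The width of the forbidden zone depends on how recently the price was incurred.

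Several ingredients are borrowed. Echelon accounting goes back to Clark and Scarf (1960). Writing a concave cost as a sum of rent-or-buy costs is standard in network design (Goel and Estrin 2005), and our subproblem rounding is filtering in the sense of Lin and Vitter (1992). Keeping the nearest available orders on both sides of a desired date comes from Levi et al. (2008) and Stauffer et al. (2011).

We state the model in §2 and the subproblems in §3. Thinning is analyzed in §4 and the main theorem is proved in §5. Arbitrary rates are treated in §6 and the gap construction in §7. We conclude in §8.

## 2 Formulation

The facilities form a rooted tree with at most $k$ facilities on any root–leaf path. The root orders from an unlimited external supplier. Any facility $v$ may have demand $d_v^t\ge0$ in period $t\in\{1,\dots,T\}$, where $T\ge2$. With order quantities $q$ and inventories $I$, the problem is

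$$
\begin{aligned}
\mathrm{OPT}=\min\ &\sum_{v}\sum_{t=1}^T\big(C_v(q_v^t)+h_vI_v^t\big)\\
\text{s.t. }\ &I_v^{t-1}+q_v^t=d_v^t+\sum_{w\text{ child of }v}q_w^t+I_v^t\qquad\forall v,t,\\
&I_v^0=I_v^T=0\quad\forall v,\qquad q,I\ge0 .
\end{aligned}
$$

Each $C_v$ is nondecreasing, with $C_v(0)=0$ and $C_v(q+q')\le C_v(q)+C_v(q')$. All data are rational, and $C_v$ can be evaluated in polynomial time. Except in §6, we assume $h_w\ge h_v\ge0$ whenever $w$ is a child of $v$.

Facilities with rate zero form a subtree containing the root. We let each of them order all the demand of its subtree in period 1. By subadditivity, it pays no more than in any other plan. We can therefore remove these facilities and assume positive rates.

Put $R=256$ and round each rate up to an integer power of $R$. A *stage* is a maximal connected set of facilities with the same rounded rate. Along a path from the root, the stages have rates $g_1,g_2,\dots$ with $g_{j+1}\ge Rg_j$. Let $\kappa\le k$ be the largest number of stages on such a path.

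We write $\log^*x$ for the number of applications of $n\mapsto2^n$, starting from $1$, needed to reach at least $x$.

## 3 Single-Stage Subproblems

Let $d$ be the smallest positive demand and $D$ the total demand.

**Lemma 3.1.** *For each facility $v$, we can compute in polynomial time positive pairs $(K_e,\delta_e)$ such that $f_v(q)=\sum_e\min\{K_e,\delta_eq\}$ satisfies $f_v\le4C_v$ on $[0,D]$ and $f_v\ge C_v$ on $[d,D]$. Moreover, $\sum_eK_e=f_v(D)$.*

*Proof.* Let $q_i=2^id$ for those $i\ge0$ with $2^id\le D$, and on $[0,D]$ set

$$f_v(q)=\min\Big\{2C_v(d)q/d,\ \min_iC_v(q_i)(1+q/q_i)\Big\}.$$

The inequality $C_v(q)\le\lceil q/q'\rceil C_v(q')$ gives $f_v\ge C_v$ on $[d,D]$. If $q_i\le q\le2q_i$, then $f_v(q)\le3C_v(q)$. If $0<q<d$, then $C_v(d)\le2(d/q)C_v(q)$, so $f_v(q)\le4C_v(q)$.

The function $f_v$ is nondecreasing, concave and piecewise linear, with $f_v(0)=0$. Let its pieces end at $u_1<\dots<u_p=D$ and have slopes $\eta_1>\dots>\eta_p$, and put $\eta_{p+1}=0$. Then $f_v(q)=\sum_i(\eta_i-\eta_{i+1})\min\{u_i,q\}$. Discarding zero terms gives the required form. ∎

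We call the terms of $f_v$ the *links* of $v$. In any period, link $e$ can be *bought* for $K_e$ or *rented* for $\delta_e$ per unit.

Fix a stage $A$ with rate $g$. For $v\in A$, let $E(v)$ contain the links of all facilities on the path from the top of $A$ to $v$, inclusive. Let $\bar d_v^t$ be the total period-$t$ demand whose path from the root has $v$ as its last facility in $A$.

The subproblem of $A$ chooses a set of periods $S_e$ for each of its links so as to minimize

$$Z_A(S)=\sum_eK_e|S_e|+\sum_{v\in A}\sum_t\bar d_v^t\,\rho_v(t),$$

where

$$\rho_v(t)=\min_{1\le a\le t}\Big\{g(t-a)+\sum_{e\in E(v):\ S_e\cap[a,t]=\emptyset}\delta_e\Big\}.\tag{1}$$

Thus a unit of demand pays for a window and rents every link that is not bought somewhere in that window. No synchronization is required between links or between stages. Let $Z_A^*$ be the optimal value.

**Proposition 3.2.** $\sum_AZ_A^*\le258\,\mathrm{OPT}$.

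*Proof.* Take an optimal plan, and for a link $e$ of $v$ put $S_e=\{s:\delta_eq_v^s\ge K_e\}$. Buying in these periods and renting in all others costs $\sum_{v,s}f_v(q_v^s)$. This is at most four times the plan's order cost.

Decompose the plan into flow paths. Consider a unit due in period $t$, and let $a_j$ be the period in which it enters its $j$th stage. It passes through that stage within $[a_j,t]$, so it rents every link there with $S_e\cap[a_j,t]=\emptyset$. With $g_0=0$, its holding cost is at least

$$\frac1R\sum_j(g_j-g_{j-1})(t-a_j)\ \ge\ \frac1{258}\sum_jg_j(t-a_j).$$

Use $a=a_j$ in (1) and sum over all units. ∎

**Proposition 3.3.** *Sets with $Z_A(S)\le3Z_A^*$ can be found in polynomial time.*

*Proof.* Solve the following relaxation in nonnegative variables:

$$
\begin{aligned}
\min\ &\sum_{e,s}K_ey_e^s+\sum_{v,t}\bar d_v^t\Big(\sum_{s\le t}g(t-s)x_{vt}^s+\sum_{e\in E(v)}\delta_eu_{vte}\Big)\\
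\text{s.t. }\ &\sum_{s\le t}x_{vt}^s=1,\qquad \sum_{s=a}^tx_{vt}^s\le u_{vte}+\sum_{s=a}^ty_e^s\qquad\forall v,\ a\le t,\ e\in E(v).
\end{aligned}
$$

Let $S_e$ consist of the periods $s$ at which $\lfloor3\sum_{s'\le s}y_e^{s'}\rfloor$ increases. Then $|S_e|\le3\sum_sy_e^s$, and $S_e$ meets every interval of $y_e$-mass at least $1/3$.

For a pair $(v,t)$, take the largest $a$ with $\sum_{s=a}^tx_{vt}^s\ge2/3$. More than a third of the mass of $x_{vt}$ lies at or before $a$, so $t-a\le3\sum_s(t-s)x_{vt}^s$. If $S_e$ misses $[a,t]$, then $u_{vte}>1/3$. Hence each part of the objective grows by a factor of at most three. ∎

## 4 Thinning Within a Stage

This section concerns a single stage. We are given a finite set $X\subset\mathbb R$, whose points will represent candidate order dates, and a set of *marks* $M_e\subseteq X$ for each link. For a closed interval $J$, write $\operatorname{len}(J)$ for its length and put

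$$\operatorname{miss}_v(J)=\sum_{e\in E(v):\ M_e\cap J=\emptyset}\delta_e .$$

Initially every point of $X$ is *live* and has a clock set to zero. The *gap* of a live point is its distance from the preceding live point. The first point has infinite gap.

We process the links from the top of the stage down, taking the links of each facility in a fixed order. Where the tree branches, each child receives a copy of the current state. Link $e$ is processed as follows.

1. For each $x\in M_e$, *freeze* the last live point $\le x$ and the first live point $\ge x$, if they exist. Freezing lasts for this link only.
2. Run the clocks of the other live points for $16\delta_e$ time units. When a clock reaches its point's gap, delete that point and reset the clock of the preceding live point to zero. Handle simultaneous events one at a time, updating the gaps after each.
3. Let $W$ be the resulting live set. Let $B_e$ consist of the points of $W$ that lie in some closed interval $J$ with $|W\cap J|\le8|M_e\cap J|$.

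The set $B_e$ specifies where link $e$ will be bought. Gaps never shrink, so a frozen point survives the link and remains adjacent to its mark. The first point of $X$ is never deleted. Let $W_v$ be the live set after all links in $E(v)$ have been processed.

**Lemma 4.1.** $|B_e|\le16|M_e|$.

*Proof.* Cover $B_e$ by a minimal family of the intervals in step 3. By minimality, no real number lies in three of them. Summing their defining inequalities proves the claim. ∎

**Lemma 4.2.** *If $J=[\alpha,\beta]$ meets $X$, then some $y\in W_v$ satisfies*

$$0\le\beta-y\le2\operatorname{len}(J)+16\operatorname{miss}_v(J).$$

*Proof.* Suppose that $W_v$ misses $J$, as otherwise the claim is immediate. Consider the first moment at which $J$ contains exactly one live point. That point's clock is at most $\operatorname{len}(J)$. Indeed, either the process has just started, or the clock has just been reset, or the point's predecessor lay in $J$ until this moment.

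From then on, follow the last live point $\le\beta$. It is frozen during every link with a mark in $J$. When it is deleted, the point we follow moves left by the reading on its clock, and the new point's clock starts from zero. The total movement is therefore at most $\operatorname{len}(J)+16\operatorname{miss}_v(J)$. The starting point was within $\operatorname{len}(J)$ of $\beta$. ∎

For real $y$, define

$$r_v(y)=\min_{J\ni y}\{\operatorname{len}(J)+\operatorname{miss}_v(J)\}.$$

Extending an interval cannot increase $\operatorname{miss}_v$, so $r_v$ is 1-Lipschitz. It bounds the total rent at every surviving point, regardless of the number of links.

**Lemma 4.3.** *For $y\in W_v$, we have $\sum_{e\in E(v):\,y\notin B_e}\delta_e\le r_v(y)$.*

*Proof.* Fix an interval $J\ni y$ of length $\ell$. Call $e\in E(v)$ *bad* if it has a mark in $J$ but $y\notin B_e$. It suffices to show that the bad links run for a total time of at most $16\ell$.

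Consider a bad link with $s\ge1$ marks in $J$. By step 3, the number $n$ of live points in $J$ exceeds $8s$ at the end of the link, and hence throughout it. Call a live point of $J$ *interior* if it is neither the first nor the last live point of $J$. Marks outside $J$ freeze no interior point, so at least $n-2-2s>n/2$ interior clocks are running.

The gaps of the interior points sum to at most $\ell$, so fewer than $n/4$ of them exceed $4\ell/n$. Thus more than $n/4$ interior clocks are running and read at most $4\ell/n$.

For $N=16,32,\dots$, consider the phase in which $N/2<n\le N$, and let

$$\Phi=\sum_{\text{interior points}}\min\{\text{clock},\,8\ell/N\}\le8\ell .$$

During bad links in this phase, $\Phi$ increases at rate at least $N/8$. A deletion in $J$ decreases $\Phi$ by at most $16\ell/N$, and a deletion outside $J$ does not affect it. The phase has at most $N/2$ deletions in $J$, so the total increase of $\Phi$ is at most $16\ell$.

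Bad links therefore occupy at most $128\ell/N$ time in this phase. Summing over $N$ gives $16\ell$. ∎

## 5 Approximation for Subadditive Costs

### 5.1 Recombination

For each facility $v$ we construct a *price function* $P_v$. The value $P_v(t)$ will bound the holding and rental cost of making one unit available at $v$ in period $t$.

Consider a stage that is the $j$th on its path from the root. For $1\le i<j$, write $P_i$ for the price function of the last facility of the $i$th stage on that path. For $i\le0$, put $P_i\equiv0$ and $g_i=0$. The construction maintains

$$P_i\ge P_{i-1},\qquad P_i(t+1)\le P_i(t)+g_i.\tag{2}$$

A period $s$ is a *drop* of $P_i$ if $s=1$ or $P_i(s)<P_i(s-1)+g_i$.

**Admissible periods.** Let $\nu=\lceil\log_2T\rceil+1$, so that $2\le\nu\le T$. Put $\lambda_n=16n(n+1)$ for $1\le n\le\nu$, and $\lambda_n=\lambda_\nu$ for $n>\nu$. Define

$$b_j(t)=\max_{n\ge1}\frac{P_{j-1}(t)-P_{j-1-n}(t)}{\lambda_n}.\tag{3}$$

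A period $s$ is *admissible* if it is a drop of $P_{j-1}$, or if every drop $\sigma>s$ of $P_{j-1}$ satisfies $g_j(\sigma-s)\ge b_j(s)$. Write $t^\circ$ for the last admissible period $\le t$.

**Marks.** Let

$$z(t)=g_jt-P_{j-1}(t),$$

which is strictly increasing by (2). Entering the stage in period $s\le t$ instead of $t$ raises the unit price at time $t$ by $z(t)-z(s)$, apart from rent. Let $X$ be the image of the admissible periods under $z$.

For each $x\in S_e$, put $z(x^\circ)$ in $M_e$. If $P_{j-1}$ has a drop after $x$, let $\sigma_1$ be the first one. Given $\sigma_i$, let $\sigma_{i+1}$ be the first later period, if any, with

$$P_{j-1}(\sigma_i)-P_{j-1}(\sigma_{i+1})>g_j(\sigma_{i+1}-\sigma_1).\tag{4}$$

Minimality implies $P_{j-1}(\sigma_{i+1})<P_{j-1}(\sigma_{i+1}-1)$, so every $\sigma_i$ is a drop and hence admissible. Put all the points $z(\sigma_i)$ in $M_e$ as well.

**Prices.** Run the process of §4 and, for each $v$ in the stage, set

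$$P_v(t)=\min_{s\le t:\ z(s)\in W_v}\big\{P_{j-1}(s)+r_v(z(s))+g_j(t-s)\big\}.\tag{5}$$

Period 1 is always available in this minimum. Equivalently,

$$P_v(t)-P_{j-1}(t)=\min_{s\le t:\ z(s)\in W_v}\big\{r_v(z(s))+z(t)-z(s)\big\}.\tag{6}$$

These formulas preserve (2). When $v$ is fixed, we also write $P_j$ for $P_v$.

> **Algorithm 1: Distribution tree approximation**
>
> *Phase I: Decomposition*
>
> 1. Form the stages and links, and compute the sets $S_e$ by Proposition 3.3.
>
> *Phase II: Recombination*
>
> 2. For each stage, from the root down, compute its admissible periods, marks, live sets and prices.
> 3. Route each demand $d_v^t$ in one piece. Choose a minimizer $s$ in (5). All facilities from the top of the stage to $v$ order this quantity in period $s$, and $v$ holds it until $t$. Continue in the same way from the parent of the stage's top facility, with deadline $s$.

The resulting plan is feasible, and every positive order lies in $[d,D]$. To bound its cost, buy link $e$ in the periods $s$ with $z(s)\in B_e$ and rent it otherwise. By Lemma 4.3 and induction on the stages, each unit of $d_v^t$ pays at most $P_v(t)$ in holding and rent. Lemma 3.1 then gives

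$$\text{cost of the plan}\ \le\ \sum_eK_e|B_e|+\sum_{v,t}d_v^tP_v(t).\tag{7}$$

### 5.2 Holding and Rental Costs

The loss caused by inadmissible periods is measured by

$$\varepsilon_j(t)=g_j\min\{T,\lfloor b_j(t)/g_j\rfloor\}.$$

**Lemma 5.1.** *If $x\le t$ and $P_{j-1}$ has no drop in $(x,t]$, then*

$$z(t)-z(x^\circ)\le g_j(t-x)+\varepsilon_j(t).$$

*Proof.* Drops are admissible, so there is none in $(x^\circ,t]$. On $[x^\circ,t]$, the function $P_{j-1}$ therefore rises by exactly $g_{j-1}$ per period. Each earlier price function rises by at most this much, so $b_j$ is nondecreasing on $[x^\circ,t]$.

If $x^\circ<x$, then $x^\circ+1$ is inadmissible. Hence some drop $\sigma$, necessarily after $t$, satisfies $g_j(\sigma-x^\circ-1)<b_j(x^\circ+1)\le b_j(t)$. Since $x-x^\circ$ is an integer no larger than either $T$ or $\sigma-x^\circ-1$, we get $g_j(x-x^\circ)\le\varepsilon_j(t)$. This also holds when $x^\circ=x$. Finally, $z(t)-z(x^\circ)\le g_j(t-x^\circ)$. ∎

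**Lemma 5.2.** *For $v$ in the $j$th stage, $P_v(t)-P_{j-1}(t)\le33\rho_v(t)+4\varepsilon_j(t)$.*

*Proof.* Let $a$ attain the minimum in (1), and put

$$J=[\,z(t)-2g_j(t-a)-\varepsilon_j(t),\ z(t)\,].$$

By Lemma 5.1, $J$ contains $z(t^\circ)\in X$.

We claim that $M_e$ meets $J$ whenever $S_e$ contains some $x\in[a,t]$. If $(x,t]$ contains no drop, Lemma 5.1 gives $z(x^\circ)\in J$. Otherwise, let $\sigma_i$ be the last term $\le t$ of the sequence generated from $x$. By (4),

$$z(t)-z(\sigma_i)=g_j(t-\sigma_i)+P_{j-1}(\sigma_i)-P_{j-1}(t)\le2g_j(t-\sigma_1),$$

so $z(\sigma_i)\in J$. This proves the claim, and thus $g_j(t-a)+\operatorname{miss}_v(J)\le\rho_v(t)$.

Put $w=2\operatorname{len}(J)+16\operatorname{miss}_v(J)$. Lemma 4.2 supplies a point $z(s)\in W_v$ in $[z(t)-w,z(t)]$. This interval contains $J$, so $r_v(z(s))\le w+\operatorname{miss}_v(J)$. By (6), the price increment is at most

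$$2w+\operatorname{miss}_v(J)=8g_j(t-a)+4\varepsilon_j(t)+33\operatorname{miss}_v(J).\qquad∎$$

**Lemma 5.3.** *Let $v_1,\dots,v_p=v$ be the last facilities of the successive stages on the path to $v$. Then $P_v(t)\le66\sum_j\rho_{v_j}(t)$.*

*Proof.* Write $P=P_v(t)$. By Lemma 5.2, it suffices to prove $\sum_j\varepsilon_j(t)\le P/8$.

First consider the indices $j$ for which the maximum in (3) is attained at some $n\le\nu$. For these,

$$\varepsilon_j(t)\le\sum_{i\ge1}\frac{P_{j-i}(t)-P_{j-i-1}(t)}{16i(i+1)}.$$

The increments are nonnegative and $\sum_i1/(i(i+1))=1$, so these indices contribute at most $P/16$.

For every other index, $b_j(t)\le y:=P/\lambda_\nu$. Those with $g_j>y$ contribute nothing. At most $\nu$ have $y/T<g_j\le y$, and each contributes at most $y$. The rest contribute at most $\sum_{g_j\le y/T}g_jT\le2y$. The total is at most $(\nu+2)P/\lambda_\nu\le P/16$. ∎

### 5.3 Number of Purchases

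It remains to bound the length of the sequences in (4). We first show that a steep fall in price must already have been present many stages earlier.

**Lemma 5.4.** *Let $\sigma$ be a drop of $P_j$, where $j\ge1$, and let $t>\sigma$. Put $\Delta_i=P_i(\sigma)-P_i(t)$. For every $n\ge1$,*

$$\Delta_j\le2^n\max\{\Delta_{j-n},0\}+4\lambda_ng_j(t-\sigma).$$

*Proof.* Since $\sigma$ is a drop, the minimum (5) defining $P_j(\sigma)$ is attained at $s=\sigma$. Thus $\sigma$ is admissible and $P_j(\sigma)-P_{j-1}(\sigma)=r_v(z(\sigma))$. By (6) and the Lipschitz property,

$$P_j(t)-P_{j-1}(t)\ge r_v(z(t))\ge r_v(z(\sigma))-\big(z(t)-z(\sigma)\big).$$

As $z(t)-z(\sigma)=g_j(t-\sigma)+\Delta_{j-1}$, we obtain

$$\Delta_j\le2\Delta_{j-1}+g_j(t-\sigma).\tag{8}$$

This proves the lemma if $n=1$ or $\Delta_{j-1}\le0$. Otherwise $j\ge2$ and $P_{j-1}$ has a drop in $(\sigma,t]$. We use induction on $n$ to show

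$$\Delta_{j-1}\le2^{n-1}\max\{\Delta_{j-n},0\}+\lambda_ng_j(t-\sigma).\tag{9}$$

*Case I: $\sigma$ is a drop of $P_{j-1}$.* The induction hypothesis gives (9), because $4g_{j-1}\le g_j$.

*Case II: $\sigma$ is not a drop of $P_{j-1}$.* Admissibility gives $b_j(\sigma)\le g_j(t-\sigma)$. Using $P_{j-1}(t)\ge P_{j-n}(t)$ and (3),

$$\Delta_{j-1}\le\Delta_{j-n}+P_{j-1}(\sigma)-P_{j-n}(\sigma)\le\Delta_{j-n}+\lambda_{n-1}g_j(t-\sigma).$$

So (9) holds in both cases, and substituting it in (8) completes the proof. ∎

Put $\theta_n=128n(n+1)\ge8\lambda_n$. An *$n$-cascade* of $P_j$ is a sequence of drops $\sigma_1<\dots<\sigma_L$ such that

$$P_j(\sigma_i)-P_j(\sigma_{i+1})>\theta_ng_j(\sigma_{i+1}-\sigma_1)\qquad(1\le i<L).$$

Let $L_n$ be the greatest length of an $n$-cascade of any price function in the construction.

**Lemma 5.5.** $L_1\le1+\log^*\min\{\kappa,T\}$.

*Proof.* Suppose first that $n\ge\min\{\kappa,\nu\}$. Then $\lambda_j\le\theta_n/8$ for every $j\le\kappa$. Applying Lemma 5.4 with $j$ in place of $n$, and using $P_0\equiv0$, rules out an $n$-cascade of length two. So $L_n=1$.

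Since $\nu\le T$, it now suffices to prove $L_n\le1+L_{2^n}$ for all $n\ge1$. Take an $n$-cascade of $P_j$ of length $L\ge2$, and put $Q=P_{j-n}$ and $g=g_{j-n}$. Lemma 5.4 gives

$$Q(\sigma_i)-Q(\sigma_{i+1})>2^{-n-1}\theta_ng_j(\sigma_{i+1}-\sigma_1)\ge128^{n+1}g(\sigma_{i+1}-\sigma_1).$$

In particular $j-n\ge1$, and $Q$ has a drop in $(\sigma_{i-1},\sigma_i]$ for each $i\ge2$. Let $\tau_i$ be the last such drop, so that $Q(\tau_i)=Q(\sigma_i)-g(\sigma_i-\tau_i)$. For $2\le i<L$,

$$Q(\tau_i)-Q(\tau_{i+1})>(128^{n+1}-1)\,g\,(\sigma_{i+1}-\sigma_1)\ge\theta_{2^n}\,g\,(\tau_{i+1}-\tau_2).$$

Hence $\tau_2,\dots,\tau_L$ is a $2^n$-cascade of $Q$. ∎

**Theorem 5.6.** *Suppose that order costs are stationary, nondecreasing and subadditive, and that linear holding rates are stationary and nondecreasing downstream. Then Algorithm 1 runs in polynomial time and is an $O(1+\log^*\min\{\kappa,T\})$-approximation, where $\kappa\le k$.*

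*Proof.* Put $L^*=\log^*\min\{\kappa,T\}$. Since $g_j\ge Rg_{j-1}$ and $\theta_1=R$, each sequence in (4) is a 1-cascade of $P_{j-1}$. Lemma 5.5 gives $|M_e|\le(L^*+2)|S_e|$, and Lemma 4.1 gives $|B_e|\le16(L^*+2)|S_e|$.

By (7), Lemma 5.3 and Propositions 3.2 and 3.3, the plan costs at most

$$(16L^*+66)\sum_AZ_A(S)\le774\,(16L^*+66)\,\mathrm{OPT}.$$

Each facility has $O(1+\log(D/d))$ links, and each link causes at most $T$ deletions. The maximum in (3) needs only $n\le j$. For $y\in X$, the minimum defining $r_v(y)$ needs only intervals with endpoints in $X$. Prices and event times are integer combinations of the rounded rates and the $\delta_e$. They are bounded by Lemma 5.3 and by $16\sum_e\delta_e$, respectively, so they have polynomial encoding length. ∎

In particular, the ratio is constant at every depth when the positive holding rates lie within a bounded factor of each other.

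## 6 Extension to Arbitrary Holding Rates

We now drop the monotonicity assumption. Let $\hat h_v$ be the rounded rate of $v$, with zero left unchanged. For $w$ in the subtree of $v$, let $\eta(v,w)$ be the smallest rounded rate on the path from $v$ to $w$, inclusive. Let $\mu$ be the largest number, over all $v$, of distinct values $\eta(v,w)$ taken at facilities $w$ with positive demand.

Nondecreasing rates give $\mu=1$. So does the condition in Observation 3.1 of Hu et al. (2020).

**Corollary 6.1.** *For arbitrary stationary nonnegative holding rates, and order costs as in Theorem 5.6, there is a polynomial-time $O(\mu(1+\log^*\min\{k,T\}))$-approximation.*

*Proof.* Replace $v$ by one copy $(v,\eta)$ for each such value $\eta$, with order cost $C_v$ and rate $\eta$. If $u$ is the parent of $v$, make $(u,\min\{\hat h_u,\eta\})$ the parent of $(v,\eta)$. Place the demand of $w$ at $(w,\hat h_w)$. This gives a forest with nondecreasing rates.

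Any original plan can be followed in this forest by keeping the order periods of each unit. Order costs grow by a factor of at most $\mu$, and holding costs by a factor of at most $R$.

Apply Theorem 5.6 to the forest and merge the copies. Merging does not increase order costs, by subadditivity. The algorithm holds a unit at $(v,\eta)$ only if it is demanded there or its next facility has a larger rate. In both cases $\eta=\hat h_v\ge h_v$, so holding costs do not increase either. ∎

## 7 Limits of the Decomposition Bound

Suppose that each facility $v$ has a fixed order cost. Let $\mathrm{LS}_v$ be the optimal value of the single-item lot-sizing problem with that order cost, rate $h_v$, and the total demand of the subtree of $v$. If $\{v\}$ is a stage and $h_v$ is a power of $R$, Lemma 3.1 gives $Z^*_{\{v\}}\le4\,\mathrm{LS}_v$. The classical echelon bound, which uses differences of rates, is at most $\sum_v\mathrm{LS}_v$.

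**Theorem 7.1.** *For every integer $m\ge1$ there is an instance with stationary fixed order costs, whose rates are powers of $R$ and strictly increase downstream, such that $\mathrm{OPT}\ge(m/8)\sum_v\mathrm{LS}_v$.*

*Proof.* We use rational times. At the end, multiplying times by a common denominator, dividing demands by it, and shifting gives integer periods with the same costs.

**Gadgets.** A *gadget* is a finite rooted tree with a probability distribution on its root–leaf paths. Its rates are powers of $R$ that start at 1 and strictly increase along paths. Each facility has a *reference time* $x_v\in[-1,0]$, and

$$\mathbb E\sum_{v\text{ on the path}}h_v|x_v|\le1.\tag{10}$$

A *copy* with anchor $t$, time unit $\tau$ and rate unit $\eta$ has times $t+\tau x_v$ and rates $\eta h_v$. Its *range* is $[t-\tau,t]$ and its *cost unit* is $\tau\eta$.

We define gadgets $G_i(B)$ for rational $B\ge1$. The gadget $G_0(B)$ is a single facility, called a *probe*, with reference time 0. For $i\ge1$, put $a_0=1$ and successively define

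$$\ell_c=\frac{a_{c-1}}{12mB},\qquad a_c=\frac{\ell_c}{RF_c}\qquad(c=1,\dots,m),$$

where $F_c$ is the largest sum of rates on a path in $G_{i-1}(3B/\ell_c)$. Put $\Lambda=\sum_c1/\ell_c$, $p_c=1/(\Lambda\ell_c)$ and $n=\lfloor\Lambda/(3m)\rfloor$. Since $\Lambda\ge12m$,

$$np_c\ge1/(6m\ell_c).\tag{11}$$

A *round* starts with a *gate* of rate 1, reference time $-a_m/2$ and *backup time* $-1$. The gate has $m$ branches. Branch $c$ has probability $p_c$ and is a *subcopy* of $G_{i-1}(3B/\ell_c)$ with anchor $-a_c$, time unit $\ell_c/R$ and rate unit $R$.

All reference times and subcopy ranges in the round lie in $[-1,-a_m/2]$. The round contributes at most $a_m/2+2\sum_cp_c\ell_c\le3m/\Lambda$ to the left side of (10).

Choose a power $F$ of $R$ exceeding $2/a_m$ and all rates in a round. The gadget $G_i(B)$ consists of $n$ independent rounds in series. Round $r=0,\dots,n-1$ has anchor 0, time unit $F^{-r}$ and rate unit $F^r$, and a copy of the next round hangs below each of its leaves. Then (10) holds, and all times in a round precede those in later rounds.

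**The instance.** Take $G_m(1)$ and give it weight 1. Suppose a copy $C$ of $G_i(B)$, $i\ge1$, has weight $w(C)$ and cost unit $u$. Below, probabilities are taken within $C$.

- A gate of one of its rounds, reached with probability $\pi$, has order cost $w(C)\pi/n$. Each subcopy of this gate has weight $w(C)\pi/(nm)$.
- A leaf of $C$ reached with probability $\pi$ receives demand $w(C)\pi/(Bu)$, due at the anchor of $C$.

A probe has order cost $m$ times its weight. For each $i$, the copies of level $i$ have total weight 1.

**The subproblems cost at most $4m$.** Let every facility order at its reference time, and every gate also at its backup time. Gates cost $2m$ in total and probes cost $m$.

For a time $t$ in the range of a copy $C$, sum $h_v$ times the time since $v$'s last order over all facilities $v$ above $C$. Let $O(C)$ be the supremum of this sum over the range, in cost units of $C$. By (10), the demands created for $C$ contribute at most $w(C)(O(C)+1)/B$ to the subproblems' holding costs.

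A subcopy $C'$ on branch $c$ has parameter $B'=3B/\ell_c$ and satisfies $\ell_cO(C')\le O(C)+H+1$. Here $H$ is the sum in (10) over the earlier rounds on its path, and the last term accounts for its gate. The weighted average of $H$ is at most 1. Therefore the weighted average of $(O(C')+1)/B'$ is at most $(O(C)+1)/B$.

This quantity equals 1 for the outermost copy. Each of the $m$ levels thus contributes at most 1 in holding costs, and $\sum_v\mathrm{LS}_v\le4m$.

**A hitting estimate.** Suppose a set of probes carries a fraction $\beta$ of the weight of a copy $C$. We claim that a random path of $C$ meets this set with probability at least $\beta^2/2$.

Let $Y$ be the sum of $w(f)/(w(C)\Pr[f])$ over the probes $f$ on the path, so $\mathbb EY=1$. A round that takes branch $c$ contributes its subcopy's variable divided by $nmp_c$. Assume inductively that the subcopies' variables have second moment at most 2, which is true for probes. Independence of the rounds and (11) give

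$$\operatorname{Var}Y\le n\sum_c\frac{2p_c}{(nmp_c)^2}\le\frac{12}m\sum_c\ell_c\le1.$$

Hence $\mathbb EY^2\le2$. By Cauchy–Schwarz, $\beta\le\mathbb E[Y\mathbf 1_{\text{hit}}]\le\sqrt{2\Pr[\text{hit}]}$, proving the claim.

**Every plan costs at least $m^2/2$.** Fix a feasible plan. Let $C'$ be a subcopy of $C$ on branch $c$, and use the coordinates of its round. We assign cost at least $m\,w(C')/2$ to $C'$.

If its gate orders in $(-a_{c-1},-a_c]$, assign one such order to $C'$. That order costs $m\,w(C')$.

Otherwise, call a probe in $C'$ *blind* if it has no order in $(-a_c,0]$. Let $\beta$ be the fraction of the weight of $C'$ carried by blind probes. Assign to $C'$ one order in this interval from each other probe, at total cost $m(1-\beta)w(C')$.

A unit due at $t$ and ordered by each $v$ at time $s_v$ has holding cost $\sum_v(h_v-h_{\text{parent}(v)})(t-s_v)$, where the supplier has rate zero. Suppose a unit of the demand created for $C$ passes through a blind probe. The gate must order it by time $-a_c$, and therefore by time $-a_{c-1}$. The gate's term in this sum is then at least $ua_{c-1}/2$. By the hitting estimate and (11), these terms total at least

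$$w(C')\,nmp_c\cdot\frac{\beta^2}2\cdot\frac{a_{c-1}}{2B}\ \ge\ \frac{m\beta^2}2\,w(C').$$

Assign them to $C'$ as well. Since $1-\beta+\beta^2/2\ge1/2$, the assigned cost suffices.

No cost is assigned twice. The intervals used at a gate are disjoint. The intervals used at a probe lie between consecutive anchors of its nested copies. A unit's path enters only one subcopy of each gate. The subcopies have total weight $m$, so $\mathrm{OPT}\ge m^2/2$. ∎

## 8 Conclusions

For stationary costs and nonnegative echelon holding rates, distribution trees of any depth with nondecreasing subadditive order costs can be approximated within $O(\log^*\min\{k,T\})$. The same expression bounds the gap of the stage decomposition, and Theorem 7.1 shows that this gap is not bounded by a constant.

We have not determined its exact growth rate. A constant-factor algorithm for subadditive costs at arbitrary depth would need a stronger lower bound, and we leave its existence open. It also remains to remove the factor $\mu$ in Corollary 6.1 and to allow subadditive holding costs.

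## References

E. Arkin, D. Joneja, and R. Roundy. Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters*, 8:61–66, 1989.

L. Becchetti, A. Marchetti-Spaccamela, A. Vitaletti, P. Korteweg, M. Skutella, and L. Stougie. Latency-constrained aggregation in sensor networks. *ACM Transactions on Algorithms*, 6(1), 2009.

T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. In *Proceedings of IPCO*, 2020. arXiv:1912.00101.

L.M.A. Chan, A. Muriel, Z.-J. Shen, D. Simchi-Levi, and C.-P. Teo. Effective zero-inventory-ordering policies for the single-warehouse multiretailer problem with piecewise linear cost structures. *Management Science*, 48:1446–1460, 2002.

M. Cheung, A.N. Elmachtoub, R. Levi, and D.B. Shmoys. The submodular joint replenishment problem. *Mathematical Programming*, 158:207–233, 2016.

A.J. Clark and H. Scarf. Optimal policies for a multi-echelon inventory problem. *Management Science*, 6:475–490, 1960.

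J.-P. Gayon, G. Massonnet, C. Rapine, and G. Stauffer. Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Mathematics of Operations Research*, 42, 2017.

A. Goel and D. Estrin. Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk. *Algorithmica*, 43:5–15, 2005.

W. Hu, Z. Yu, A. Toriello, and M.M. Dessouky. Decomposition-based approximation algorithms for the one-warehouse multi-retailer problem with concave batch order costs. Manuscript, May 2020.

R. Levi, G. Perakis, and E. Zhang. Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858, 2026.

R. Levi, R. Roundy, D. Shmoys, and M. Sviridenko. A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54:763–776, 2008.

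J.-H. Lin and J.S. Vitter. ε-approximations with minimum packing constraint violation. In *Proceedings of STOC*, 1992.

V. Nagarajan and C. Shi. Approximation algorithms for inventory problems with submodular or routing costs. *Mathematical Programming*, 160:225–244, 2016.

R. Roundy. A 98%-effective lot-sizing rule for a multi-product, multi-stage production/inventory system. *Mathematics of Operations Research*, 11:699–727, 1986.

G. Stauffer. Approximation algorithms for k-echelon extensions of the one warehouse multi-retailer problem. *Mathematical Methods of Operations Research*, 88, 2018.

G. Stauffer, G. Massonnet, C. Rapine, and J.-P. Gayon. A simple and fast 2-approximation algorithm for the one-warehouse multi-retailer problem. In *Proceedings of SODA*, pages 67–79, 2011.

W.I. Zangwill. A backlogging model and a multi-echelon model of a dynamic economic lot size production system: A network approach. *Management Science*, 15:506–527, 1969.
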